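\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Budget Feasible Procurement from Multi-Item Sellers in Large Markets:\\
An Optimal Truthful-in-Expectation Mechanism\\ and a Value Query Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a buyer with a budget who procures from sellers that each own several items. When every seller owns one item and the valuation is monotone submodular, Jalaly and Tardos turn any $r$-approximation oracle into a truthful $(1+r)$-approximation for large markets. We show that with multi-item sellers, exact and approximate oracles have very different power.

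Given exact oracles, the extra private information costs nothing. For XOS valuations and arbitrary private cost functions, we give a truthful-in-expectation mechanism whose ratio tends to $e/(e-1)$ in large markets. This is optimal even for additive valuations and one item per seller. The mechanism is budget feasible and individually rational for every outcome of its coins, although it may pay a seller who supplies nothing. For matching workers to tasks, with a private cost for every worker--task pair, we reach the same ratio in polynomial time and pay only the workers who are hired.

Given only polynomially many value queries, no constant ratio is possible. With $m$ sellers of $m$ items each, a monotone submodular valuation and additive costs, every budget feasible, individually rational, truthful-in-expectation mechanism has ratio at least $m^{1/30}$ for large $m$, even in large markets. The cause is a fact about algorithms: if an estimate of the budgeted submodular optimum over $m$ items uses polynomially many value queries, and its expectation never rises when costs rise, then its ratio is at least $m^{1/20}$.
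\end{abstract}

\section{Introduction}

In \emph{budget feasible mechanism design}, introduced by Singer \cite{Sin10}, a buyer wants as much value as she can get from sellers with private costs, and her payments must fit in a budget. She loses value for two reasons. Sellers must be paid extra to report truthfully, and the underlying optimization problem is hard. A basic question is how these two losses combine.

The \emph{oracle mechanisms} of Jalaly and Tardos \cite{JT21} show that they combine mildly when the valuation is monotone submodular and each seller has one item. In large markets, an $r$-approximation for the optimization problem gives a mechanism with ratio $1+r$. Two observations in their work are our starting point. The first is that a greedy mechanism which stops at half of the optimum value is automatically within budget. The second is that the true optimum never rises when costs rise, whereas the answer of an approximate oracle may. They get around this one seller at a time, by leaving each seller out of the oracle call that decides his fate.

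We follow both observations into markets where a seller has several things to offer. A crowd worker, for example, can do different tasks at different costs, and can conceal some of his skills. The first observation extends to such markets, with one half replaced by $1-1/e$, and leads to an optimal mechanism. The second turns out to be unavoidable: every good oracle that makes few value queries is non-monotone. For multi-item sellers this rules out good mechanisms with few value queries.

\paragraph{\textbf{Our Model}}
We use the multidimensional model of Neogi, Pashkovich and Swamy \cite{NPS25}. There are $n$ sellers, and seller $i$ owns a set $G_i$ of items. The sets $G_i$ are disjoint and public. Seller $i$ has a private cost function $c_i:2^{G_i}\to[0,\infty]$ with $c_i(\emptyset)=0$, and his utility is his payment minus his cost. Infinite costs let him keep private which items he can supply. The buyer has a public budget $B>0$ and a public valuation $v$ on sets of items. We compare with $\opt$, the largest value of a set whose true cost is at most $B$.

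A randomized mechanism is \emph{truthful in expectation} if reporting $c_i$ maximizes the expected utility of seller $i$, whatever the others report. We call such a mechanism \emph{admissible} if, for every outcome of its coins, each seller is paid at least his reported cost and the payments sum to at most $B$. We call it \emph{weakly admissible} if these two conditions hold in expectation. Our mechanisms are admissible, and our lower bounds hold for weakly admissible mechanisms.

\paragraph{\textbf{Our Contribution}}
Section~\ref{sec:upper} gives the mechanism with exact oracles, Section~\ref{sec:lower} proves the lower bounds for value queries, and Section~\ref{sec:app} treats crowdsourcing markets. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & XOS, multi-item, & Matching, & Submodular, multi-item, & Monotone oracle,\\
 & exact oracles & polynomial time & value queries & value queries\\
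\hline
Previous work & $O(1)$ & $2.58^{\dagger}$ & $\ge e/(e-1)$ & $\ge e/(e-1)$\\
\hline
Our results & $e/(e-1)$ & $e/(e-1)$ & $\ge m^{1/30}$ & $\ge m^{1/20}$\\
\hline
\end{tabular}
\caption{\small Approximation ratios in large markets. The last two columns assume polynomially many queries. There $m$ is the number of items per seller and the total number of items, respectively. The bound marked $\dagger$ assumes one private cost per worker. The earlier upper bounds hold with universal truthfulness, while ours hold with truthfulness in expectation.}
\label{tab}
\end{table}

\begin{itemize}
\item In Section~\ref{sec:upper} we give an admissible mechanism for XOS valuations, which include monotone submodular ones, and arbitrary cost functions. Its ratio tends to $e/(e-1)$ in large markets. Anari, Goel and Nikzad \cite{AGN14} showed that this is the optimal ratio for additive valuations and single-item sellers. So neither substitutes among items nor multidimensional costs make the ratio worse. The mechanism solves optimization problems exactly, which takes exponential time in general. It may also pay a seller who supplies nothing in the outcome that is drawn.

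\item In Section~\ref{sec:oracle} we show that good monotone oracles do not exist. Suppose a randomized algorithm estimates the budgeted optimum of a monotone submodular function on $m$ items with polynomially many value queries. If its expected answer never rises when costs rise, its ratio is at least $m^{1/20}$ for large $m$. This holds although the algorithm may query all items, affordable or not. Moreover, every constant-factor algorithm with polynomially many value queries has an instance on which removing items improves its expected result by $6\%$.

\item In Section~\ref{sec:sep} we deduce that incentives and computation together can cost a polynomial factor. For monotone submodular valuations and additive costs in large markets, each requirement alone costs exactly $e/(e-1)$. With $m$ sellers of $m$ items each, a weakly admissible mechanism that makes polynomially many value queries loses at least $m^{1/30}$ for large $m$. Only the allocation rule has to obey the query bound.

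\item In Section~\ref{sec:app} we consider the crowdsourcing markets of \cite{GNS14,JT21}. Jalaly and Tardos obtain the ratio $2.58$ with one private cost per worker, provided that either idle workers may be hired or values depend only on the task. We allow a separate public value and a separate private cost for every worker--task pair, and we pay only workers who are given a task. Our mechanism is admissible, runs in polynomial time, and has the optimal large market ratio $e/(e-1)$.
\end{itemize}
We do not know whether the ratio $e/(e-1)$ can be reached for multi-item sellers with universal truthfulness. We do not claim that the exponents $1/20$ and $1/30$ are tight.

\paragraph{\textbf{Related Work}}
For single-item sellers and monotone submodular valuations in general markets, the guarantee of \cite{Sin10} was improved in a series of papers, including \cite{CGL11,JT21}. Han and Lu \cite{HL26} recently obtained $3.796$ in linear time. For additive valuations the optimal universally truthful ratio is $2$ \cite{CGL11,GJLZ20}. In large markets, Anari et al.\ \cite{AGN14} settled the additive case and gave an exponential time $2$-approximation for monotone submodular valuations. Jalaly and Tardos \cite{JT21} gave $2.58$ in polynomial time.

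Chan and Chen \cite{CC14} studied sellers with many units and a single private unit cost. Neogi et al.\ \cite{NPS25} introduced general cost functions. They showed that a dominant seller rules out a constant ratio against $\opt$, so some restriction such as a large market is needed. For XOS valuations they gave constant ratios against a benchmark that discounts one seller. Their mechanisms for XOS and submodular valuations use demand oracles or stronger ones. Our lower bound shows that value oracles cannot replace them.

Our mechanism has several known ingredients. Running VCG on a capped valuation, and bounding its payments by the value obtained, is from \cite{NPS25}. The payment bound for submodular valuations also appears in \cite{DKM24}. Our distribution of payment rates is a discrete form of the allocation rule of \cite{AGN14}, and the same distribution is used to analyze first price auctions in \cite{ST13}. We set parameters by consensus estimates and cross checking \cite{GH03,HH13}. What we add is the budget bound of Lemma~\ref{lem:budget}, and the use of the cap to make it hold for every outcome. The rounding in Section~\ref{sec:app} uses the decomposition method of \cite{CV02,LS11}, and patches two matchings together in the spirit of \cite{BBGS11}.

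Without incentives, the best ratio for budgeted monotone submodular maximization with polynomially many value queries is $e/(e-1)$ \cite{NW78,Svi04}. Polynomial gaps between algorithms and truthful mechanisms are known for combinatorial auctions with submodular bidders \cite{Dob11,DV11}. We borrow from Dughmi and Vondr\'ak \cite{DV11} the idea of amplifying a constant symmetry gap \cite{Von13} along a chain of instances. In their setting the submodular function is private, so a misreport can change it. In ours it is public, and a seller can only change costs. We therefore need a new step that hides the items he has priced out. That step uses a hidden set of low value, as in \cite{GHIM09,SF11}.

\section{Preliminaries}\label{sec:prelim}

All valuations satisfy $v(\emptyset)=0$. A valuation is \emph{XOS} if it is a maximum of nonnegative additive functions. Every monotone submodular function is XOS. A \emph{value query} returns $v(S)$ for a given set $S$. A mechanism has \emph{ratio} $r$ on an instance if its expected value is at least $\opt/r$.

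To cover sets of items and fractional matchings at once, we use slightly more general notation. An \emph{outcome} is a vector $x=(x_1,\dots,x_n)$, where $x_i$ is what seller $i$ supplies. Its cost is $c(x)=\sum_i c_i(x_i)$. We write $x_{-i}$ for $x$ with $x_i$ replaced by $\emptyset$, and require that this is again an outcome. We assume that all maxima over outcomes are attained, and that for a public number $\mu>0$,
\begin{equation}\label{eq:reg}
0\le v(x)-v(x_{-i})\le\mu\quad\text{for all } i,
\qquad\text{and}\qquad
\sum_i\bigl(v(x)-v(x_{-i})\bigr)\le v(x).
\end{equation}
XOS valuations satisfy \eqref{eq:reg} with $\mu=\max_i v(G_i)$. Indeed, if $a$ is the additive function that attains $v(S)$, then $v(S)-v(S\setminus G_i)\le a(S\cap G_i)\le v(G_i)$.

A subscript $-i$ on any other quantity means that it is computed over outcomes with $x_i=\emptyset$. Such a quantity does not depend on $c_i$. By \eqref{eq:reg},
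\begin{equation}\label{eq:opt}
\opt_{-i}\le\opt\le\opt_{-i}+\mu .
\end{equation}

\textit{The large market assumption.} Let $\theta=\mu/\opt$. A large market ratio is the limit of the guarantee as $\theta\to0$. For single-item sellers this is the definition in \cite{AGN14,JT21}. Our mechanisms are admissible on all inputs, and only their value guarantee needs $\theta$ to be small. The following bound is the one we will match. Appendix~\ref{app} recalls its proof, to confirm that it covers our notion of mechanism.

\begin{theorem}[\cite{AGN14}]\label{thm:agn}
No weakly admissible mechanism has a large market ratio below $e/(e-1)$, even if every seller has one item and $v(S)=|S|$.
\end{theorem}

\section{An Optimal Oracle Mechanism for Large Markets}\label{sec:upper}

We first give a mechanism with two parameters, a cap $V$ and a scale $R$, and find conditions under which it is within budget. We then choose the parameters so that no participating seller can influence them. In this section $c$ and $\opt$ refer to the reported costs unless we say otherwise.

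\subsection{The Random Rate Mechanism}

Fix $V>0$ and let $v^V(x)=\min\{v(x),V\}$. The function $v^V$ also satisfies \eqref{eq:reg}. This is clear at outcomes with $v(x)\le V$. Otherwise let $d=v(x)-v(x_{-i})$. Since $d\le v(x)$, we have
\[
v^V(x)-v^V(x_{-i})=\max\{0,\;d-v(x)+V\}\le d\,V/v(x),
\]
which gives both parts of \eqref{eq:reg}.

For a \emph{rate} $s\ge0$, define
\[
W(s)=\max_x\ \bigl(s\,v^V(x)-c(x)\bigr).
\]
The function $W$ is convex, $W(0)=0$, and the capped value of any maximizer at $s$ is a subgradient of $W$ at $s$. The \emph{VCG auction at rate $s$} selects a maximizer $x$ and pays seller $i$ the amount $c_i(x_i)+W(s)-W_{-i}(s)$.

\begin{lemma}\label{lem:vcg}
For fixed $V$ and $s$, the VCG auction is truthful, and its outcome $x$ satisfies the following.
\begin{itemize}
\item[(a)] $0\le W(s)-W_{-i}(s)\le s\bigl(v^V(x)-v^V(x_{-i})\bigr)-c_i(x_i)\le s\mu$.
\item[(b)] The payments sum to at most $s\,v^V(x)$.
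\item[(c)] If $V\le\opt$, then $W(s)\ge sV-B$ and $c(x)\le B$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $c_i$ is the true cost of $i$, and some report of his leads to the outcome $x'$. His utility is then $s\,v^V(x')-c(x')-W_{-i}(s)$. This is at most $W(s)-W_{-i}(s)$, which he gets by reporting $c_i$.

Part (a) follows from $W(s)\ge W_{-i}(s)\ge s\,v^V(x_{-i})-c(x)+c_i(x_i)$. Summing (a) over $i$ and using \eqref{eq:reg} gives (b). For (c), an optimal solution has capped value $V$ and cost at most $B$. Hence $sV-B\le W(s)\le sV-c(x)$.
\end{proof}

Fix an integer $K\ge10$, and let
\[
\rho=\frac{K}{K+1},\qquad t_j=1-\rho^j\quad(j\ge0),\qquad \alpha=t_K .
\]
Since $(1+1/K)^K<e<(1+1/K)^{K+1}$, we have
\begin{equation}\label{eq:t}
t_j-t_{j-1}=\frac{1-t_j}{K}=\frac{\rho^j}{K},\qquad
1-\frac1e-\frac1K\le\alpha<1-\frac1e,\qquad \rho^{K+2}\ge\frac14 .
\end{equation}
Given a scale $R>0$, let $s_j=Rt_j$. Let $x^j$ be the VCG outcome at rate $s_j$, and let $v_j=v^V(x^j)$. Define the averages
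\[
\bar v(R)=\frac1K\sum_{j=1}^K v_j,\qquad
\bar c=\frac1K\sum_{j=1}^K c(x^j),\qquad
u_i=\frac1K\sum_{j=1}^K\bigl(W(s_j)-W_{-i}(s_j)\bigr).
\]
Then $\bar c+\sum_i u_i$ is the average total payment of the $K$ auctions. The next lemma is our counterpart of the stopping rule of \cite{JT21}. It says that this payment is within budget as long as the average capped value is at most $\alpha V$.

\begin{lemma}\label{lem:budget}
Let $V\le\opt$. If $\bar v(R)\le\alpha V$ or $R\le B/V$, then $\bar c+\sum_i u_i\le B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vcg}(b), the left side is at most $\frac1K\sum_j s_jv_j$. This is at most $RV$, which settles the case $R\le B/V$.

For the other case, \eqref{eq:t} gives $(R-s_j)/K=s_j-s_{j-1}$. Since $v_j$ is a subgradient at $s_j$, we also have $(s_j-s_{j-1})v_j\ge W(s_j)-W(s_{j-1})$. The sum telescopes:
\[
\frac1K\sum_{j=1}^K s_jv_j
=R\,\bar v(R)-\sum_{j=1}^K(s_j-s_{j-1})v_j
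\le R\,\bar v(R)-W(\alpha R).
\]
By Lemma~\ref{lem:vcg}(c), the right side is at most $R\,(\bar v(R)-\alpha V)+B\le B$.
\end{proof}

An auction at a high rate may still pay more than $B$. Because of the cap, however, the \emph{cost} of its outcome never exceeds $B$. We can therefore reimburse costs in every outcome, and pay the sellers' profits in the outcomes where money is left over.

\begin{algorithm}[H]
\DontPrintSemicolon
\textsc{Random-Rate}$(V,R)$\;
Draw $j$ uniformly from $\{1,\dots,K\}$\;
Let $p_i=c_i(x^j_i)+u_i\,\dfrac{B-c(x^j)}{B-\bar c}$ for each $i$, where the fraction is $0$ if $\bar c=B$\;
\Return the outcome $x^j$ and the payments $p$\;
\end{algorithm}

\begin{lemma}\label{lem:expost}
Under the conditions of Lemma~\ref{lem:budget}, \textsc{Random-Rate}$(V,R)$ always has $p_i\ge c_i(x_i^j)$ and $\sum_ip_i\le B$. The expected payment of each seller equals his average payment in the $K$ VCG auctions.
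\end{lemma}
\begin{proof}
Lemma~\ref{lem:vcg} gives $u_i\ge0$ and $c(x^j)\le B$, which proves the first claim. Lemma~\ref{lem:budget} gives $\sum_iu_i\le B-\bar c$. Hence $\sum_ip_i\le c(x^j)+(B-c(x^j))=B$. If $\bar c<B$, the fraction in $p_i$ has mean $1$. If $\bar c=B$, every $u_i$ is $0$. In both cases the second term of $p_i$ has mean $u_i$.
\end{proof}

\subsection{Choosing the Parameters}

We would like to take $V$ close to $\opt$, and to raise $R$ until $\bar v(R)$ is close to $\alpha V$. One report can change an outcome $x^j$ completely, so we replace $\bar v$ by a more stable estimate:
\[
\sigma(R)=\frac1K\sum_{j=1}^K\frac{W(s_{j+1})-W(s_j)}{s_{j+1}-s_j}.
\]
Let $\sigma_{-i}(R)$ be the same expression with $W_{-i}$ in place of $W$, and let $\eta=1/(4K)$.

\begin{lemma}\label{lem:sigma}
For every $V,R>0$ the following hold.
\begin{itemize}
\item[(a)] $\bar v(R)\le\sigma(R)$ and $\sigma((1+\eta)R)\le\bar v(R)+2V/K$.
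\item[(b)] $|\sigma(R)-\sigma_{-i}(R)|\le4\mu$ for every $i$.
\item[(c)] If $V\le\opt$ and $R\ge70B/V$, then $\sigma(R)>\alpha V$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By convexity the $j$th quotient in $\sigma(R)$ is at least $v_j$. For $j\le K$, \eqref{eq:t} gives $(1+\eta)t_{j+1}\le t_{j+1}+\eta\le t_{j+2}$. So the $j$th quotient in $\sigma((1+\eta)R)$ is the slope of $W$ over an interval that ends at or before $Rt_{j+2}$. It is therefore at most $v_{j+2}$. Averaging over $j$ and using $0\le v_j\le V$ gives the claim.

(b) Let $D_j=W(s_j)-W_{-i}(s_j)$, which lies in $[0,R\mu]$ by Lemma~\ref{lem:vcg}(a). Let $\gamma_j=\rho^{-(j+1)}$, so that $0<\gamma_1\le\dots\le\gamma_K\le4$. By \eqref{eq:t},
\[
R\bigl(\sigma(R)-\sigma_{-i}(R)\bigr)=\sum_{j=1}^K\gamma_j(D_{j+1}-D_j)
=\gamma_KD_{K+1}-\Bigl(\gamma_1D_1+\sum_{j=2}^K(\gamma_j-\gamma_{j-1})D_j\Bigr).
\]
Both terms of the last difference lie in $[0,4R\mu]$.

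(c) For $K/5<j\le K$ we have $t_j\ge j\rho^K/K>1/(5e)>1/14$, so $s_j>5B/V$. Lemma~\ref{lem:vcg}(c) gives $s_jv_j\ge W(s_j)\ge s_jV-B$, and hence $v_j\ge 4V/5$. There are at least $4K/5$ such indices. Thus $\sigma(R)\ge\bar v(R)\ge0.64\,V>\alpha V$.
\end{proof}

Let $Z=420K^2$. The mechanism draws $\omega\in\{0,\dots,K-1\}$ and $\zeta\in\{1,\dots,Z\}$ uniformly and independently. Write $\lfloor z\rfloor_\omega$ for the largest number of the form $(\omega+K\ell)\mu$, with $\ell\in\mathbb Z$, that is at most $z$. For $V>0$, define a target and a list of scales:
\[
\tau(V)=\alpha V-\zeta\mu,\qquad
\mathcal R(V)=\bigl\{(1+\eta)^\ell B/V:\ \ell=0,\dots,L\bigr\}.
\]
Here $L$ is the least integer with $(1+\eta)^L\ge70$. Since $\ln(1+\eta)\ge1/(4K+1)$, we have $L+1\le20K$.

Let $V_i=\lfloor\opt_{-i}\rfloor_\omega$. We say that seller $i$ \emph{passes} if
\begin{itemize}
\item[(T1)] $V_i=\lfloor\opt_{-i}+\mu\rfloor_\omega$ and $V_i\ge Z\mu$, and
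\item[(T2)] with the cap $V_i$, we have $|\sigma_{-i}(R)-\tau(V_i)|>4\mu$ for all $R\in\mathcal R(V_i)$.
\end{itemize}
Neither test uses the report of $i$.

\begin{algorithm}[H]
\DontPrintSemicolon
\textsc{Rate-OM}$(K)$ \quad(random rate oracle mechanism)\;
Draw $\omega$ and $\zeta$, and let $V=\lfloor\opt\rfloor_\omega$\;
If $V<Z\mu$, buy nothing, pay nothing and stop\;
Let $R$ be the largest element of $\mathcal R(V)$ with $\sigma(R)\le\tau(V)$, or $B/V$ if there is none\;
Run \textsc{Random-Rate}$(V,R)$ on the reports of all sellers\;
Each seller who passes supplies his part of the outcome and receives his payment\;
The other sellers supply nothing and receive nothing\;
\end{algorithm}

By Lemma~\ref{lem:sigma}(c), the chosen $R$ is not the last element of $\mathcal R(V)$. Therefore
\begin{equation}\label{eq:R}
R<70B/V\qquad\text{and}\qquad\sigma((1+\eta)R)>\tau(V).
\end{equation}

\begin{lemma}\label{lem:adm}
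\textsc{Rate-OM}$(K)$ is admissible.
\end{lemma}
\begin{proof}
Fix $\omega$ and $\zeta$. Whenever \textsc{Random-Rate} is called, we have $V\le\opt$. Also, either $R=B/V$ or $\bar v(R)\le\sigma(R)\le\alpha V$. So Lemma~\ref{lem:expost} applies to every profile of reports. Dropping sellers only removes nonnegative payments. This proves budget feasibility and individual rationality.

For truthfulness, fix the reports of the sellers other than $i$. If $i$ does not pass, his utility is $0$ for every report. Suppose he passes. By \eqref{eq:opt} and (T1), every report of his gives $V=V_i\ge Z\mu$. By (T2) and Lemma~\ref{lem:sigma}(b), for every $R\in\mathcal R(V)$ the sign of $\sigma(R)-\tau(V)$ is that of $\sigma_{-i}(R)-\tau(V)$. So every report also gives the same $R$. By Lemma~\ref{lem:expost}, his expected utility is his average utility in $K$ fixed VCG auctions. Each of these is truthful.
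\end{proof}

\begin{lemma}\label{lem:value}
The expected value of \textsc{Rate-OM}$(K)$ is at least $\bigl(1-\frac1e-\frac6K\bigr)\opt-421K^2\mu$.
\end{lemma}
\begin{proof}
We may assume that the bound is positive. Then $\opt>421K^2\mu$, so $V>\opt-K\mu\ge Z\mu$.

The interval $(\opt-\mu,\opt+\mu]$ contains two multiples of $\mu$. With probability at least $1-2/K$, neither has the form $(\omega+K\ell)\mu$. In that case \eqref{eq:opt} shows that every seller passes (T1), with $V_i=V$.

Fix such an $\omega$. For each $R\in\mathcal R(V)$, at most $17$ values of $\zeta$ give $|\sigma(R)-\tau(V)|\le8\mu$. So with probability at least $1-340K/Z\ge1-1/K$, this happens for no $R$. By Lemma~\ref{lem:sigma}(b), every seller then passes (T2).

Thus all sellers pass with probability at least $1-3/K$. When they do, Lemma~\ref{lem:sigma}(a) and \eqref{eq:R} show that the expected value over $j$ is at least
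\[
\bar v(R)\ge\tau(V)-\frac{2V}{K}\ge\Bigl(\alpha-\frac2K\Bigr)\opt-(K+Z)\mu .
\]
The right side is at most $\opt$, so multiplying it by $1-3/K$ lowers it by at most $3\,\opt/K$. The lemma follows from $\alpha\ge1-1/e-1/K$ and $K+Z\le421K^2$.
\end{proof}

Lemmas~\ref{lem:adm} and~\ref{lem:value}, together with Theorem~\ref{thm:agn}, give the main result of this section.

\begin{theorem}\label{thm:upper}
There is a constant $\theta_0>0$ such that the following holds for every $\varepsilon\in(0,1)$. For XOS valuations and arbitrary cost functions, \textsc{Rate-OM}$(\lceil12/\varepsilon\rceil)$ is admissible. Whenever $\theta\le\theta_0\varepsilon^3$, its expected value is at least $(1-1/e-\varepsilon)\opt$. Hence the optimal large market ratio of admissible mechanisms with multi-item sellers is exactly $e/(e-1)$, for additive, monotone submodular and XOS valuations alike.
\end{theorem}

The mechanism computes $\opt$ and each $\opt_{-i}$, and makes $O(nK^2)$ calls to an oracle that maximizes $s\,v^V(x)-c(x)$. The next section shows that such oracles cannot be replaced by a small number of value queries.

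\section{Lower Bounds for Value Queries}\label{sec:lower}

Throughout this section $m$ is sufficiently large, $N$ is a set of $m$ items, and
\[
Q=\exp\bigl(m^{1/100}/50\bigr).
\]

\subsection{A Chain of Submodular Functions}

We build a sequence of instances, each consisting of a valuation on $N$ and a set of cheap items. Along the sequence the cheap set shrinks, while the optimum grows by a polynomial factor overall. Consecutive instances are joined by a \emph{bridge} valuation with two nested sets $X\subseteq A$. An algorithm that is told $A$ mistakes the bridge for the earlier instance. An algorithm that is told $X$ mistakes it for the later one.

Define $f$ on the nonnegative quadrant by
\[
f(x,y)=\begin{cases}\sqrt{x+y}&\text{if }x\le y,\\[2pt]
\dfrac{3x+y}{2\sqrt{2x}}&\text{if }x>y,\end{cases}
\qquad\text{and let}\qquad C=\sqrt{9/8}>1.06 .
\]

\begin{lemma}\label{lem:f}
We have $f(x,y)\ge\sqrt{x+y}$ and $f(x,0)=C\sqrt x$. Away from the origin, both partial derivatives of $f$ are nonnegative, and they are nonincreasing in both variables.
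\end{lemma}
\begin{proof}
The first claim follows from $(3x+y)^2-8x(x+y)=(x-y)^2$, and the second is immediate. For $x<y$ both partial derivatives equal $1/(2\sqrt{x+y})$. For $x>y$ they are
\[
f_x=\frac{3x-y}{4\sqrt2\,x^{3/2}},\qquad f_y=\frac1{2\sqrt{2x}} .
\]
These expressions agree when $x=y$, so the derivatives are continuous. For $x>y$ we have $f_{xx}=3(y-x)/(8\sqrt2\,x^{5/2})\le0$, $f_{xy}\le0$ and $f_{yy}=0$.
\end{proof}

Our parameters, for $0\le t\le T$, are
\[
b=\lceil m^{1/100}\rceil,\quad T=\lfloor0.855\ln m\rfloor,\quad \Gamma=C^T,\quad
\lambda_t=C^t\sqrt{Tb},\quad d_t=(T-t)b,\quad k=\lfloor\lambda_T^2\rfloor .
\]
Let $a_T=k$ and $a_t=\lceil\frac52a_{t+1}\rceil$ for $t<T$. Then $a_0\le2(5/2)^Tk$. Since $\ln C=0.05889\ldots$ and $\ln(405/128)=1.1518\ldots$, for large $m$ we have
\begin{equation}\label{eq:par}
m^{0.0503}\le\Gamma\le m^{0.0504},\qquad
\frac{2ka_0}{b}\le4T^2b\Bigl(\frac{405}{128}\Bigr)^T\le4T^2b\,m^{0.985}\le m .
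\end{equation}
In particular $k\le a_0\le m$. Let
\[
g_t(s)=\min\{s,\ \lambda_t\sqrt s+d_t\}.
\]
This function is concave and nondecreasing, it vanishes at $0$, and its slope is at most $1$. Considering $s\le Tb$ and $s>Tb$ separately gives $g_0(s)\le2\lambda_0\sqrt s$. Since $\lambda_0=\lambda_T/\Gamma\le\sqrt{2k}/\Gamma$, we get
\begin{equation}\label{eq:ends}
g_0(s)\le\frac3\Gamma\sqrt{ks}\quad\text{for all }s,\qquad g_T(s)=s\quad\text{for }s\le k .
\end{equation}
For $A\subseteq N$ of size $a_t$, the \emph{level $t$ valuation} is the monotone submodular function
\[
v_{t,A}(S)=\min\bigl\{k,\ g_t(|S\cap A|)+|S\setminus A|\bigr\}.
\]

Now let $t<T$, let $X\subseteq A$ have size $a_{t+1}$, and let $Y=A\setminus X$. For integers $x,y\ge0$ define
\begin{align*}
\Phi(x,y)&=\lambda_tf(x,y)+d_{t+1}\mathbf 1[x+y>0]+b\,\mathbf 1[y>0],\\
h(x,y)&=\min\bigl\{\Phi(x',y')+(x-x')+(y-y'):\ 0\le x'\le x,\ 0\le y'\le y\bigr\},
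\end{align*}
where $x'$ and $y'$ are integers. The \emph{bridge} is
\[
w_{t,A,X}(S)=\min\bigl\{k,\ h(|S\cap X|,|S\cap Y|)+|S\setminus A|\bigr\}.
\]

\begin{lemma}\label{lem:bridge}
The bridge is monotone submodular. Moreover:
\begin{itemize}
\item[(a)] if $x+y\le\lambda_t^2$ or $x\le y$, then $h(x,y)=g_t(x+y)$;
\item[(b)] if $y\le b$, then $h(x,y)=g_{t+1}(x)+y$.
\end{itemize}
\end{lemma}
\begin{proof}
View $\Phi$ and $h$ as functions of a set $S\subseteq A$, through $x=|S\cap X|$ and $y=|S\cap Y|$. The two indicators are monotone submodular. So is $f$, by Lemma~\ref{lem:f} and continuity at the origin. Hence $\Phi$ is monotone submodular.

We have $h(S)=|S|+\min_{P\subseteq S}(\Phi(P)-|P|)$. Let $P$ and $P'$ be minimizers for $S$ and $S'$. Using $P\cup P'$ for $S\cup S'$ and $P\cap P'$ for $S\cap S'$ shows that $h$ is submodular. If $S\subseteq S'$, using $P'\cap S$ for $S$ shows that $h(S)\le h(S')$. Adding $|S\setminus A|$ and truncating at $k$ preserve monotone submodularity.

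The expression minimized in $h$ is concave in $x'$ and in $y'$ separately. So the minimum is attained at a corner:
\begin{equation}\label{eq:corner}
h(x,y)=\min\{\,x+y,\ \ x+\Phi(0,y),\ \ \Phi(x,0)+y,\ \ \Phi(x,y)\,\}.
\end{equation}

(a) Whenever $x'+y'\le\lambda_t^2$, we have $\Phi(x',y')\ge\lambda_t\sqrt{x'+y'}\ge x'+y'$. So if $x+y\le\lambda_t^2$, then $h(x,y)=x+y=g_t(x+y)$.

Now let $x\le y$ and $y>0$. Then $\Phi(x,y)=\lambda_t\sqrt{x+y}+d_t$, so the first and last terms of \eqref{eq:corner} have minimum $g_t(x+y)$. We check that the other two are no smaller. The second term is at least $x+g_t(y)\ge g_t(x+y)$. If $x\le\lambda_t^2$, the third term is at least $x+y$. If $x>\lambda_t^2$, then $y>\lambda_t^2\ge2b$, and
\[
\Phi(x,y)\le\lambda_t\sqrt x+\frac{\lambda_t\,y}{2\sqrt x}+d_{t+1}+b\le\Phi(x,0)+\frac y2+b\le\Phi(x,0)+y .
\]

(b) If $y\le b$, then $\Phi(x',y)\ge\Phi(x',0)+y$ for every $x'$. So \eqref{eq:corner} reduces to $\min\{x,\Phi(x,0)\}+y$. Since $\lambda_tf(x,0)=\lambda_{t+1}\sqrt x$, this equals $g_{t+1}(x)+y$.
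\end{proof}

\begin{lemma}\label{lem:hide}
Let $X\subseteq A\subseteq N$ be a uniformly random nested pair with sizes $a_{t+1}$ and $a_t$. For every fixed $S\subseteq N$,
\[
\Pr[\,w_{t,A,X}(S)\ne v_{t,A}(S)\mid A\,]\le e^{-b/25}
\quad\text{and}\quad
\Pr[\,w_{t,A,X}(S)\ne v_{t+1,X}(S)\mid X\,]\le e^{-b/25}.
\]
\end{lemma}
\begin{proof}
We use the Chernoff--Hoeffding bounds, which also hold for sampling without replacement \cite{Hoe63}.

Condition on $A$ and let $s=|S\cap A|$. By Lemma~\ref{lem:bridge}(a), the two values differ only if $s>\lambda_t^2\ge2b$ and $|S\cap X|>s/2$. The mean of $|S\cap X|$ is at most $2s/5$. So the probability is at most $e^{-s/50}\le e^{-b/25}$.

Now condition on $X$, so that $Y$ is a uniformly random subset of $N\setminus X$ of size $a_t-a_{t+1}$. Suppose first that $|S\setminus X|\le k$. By \eqref{eq:par}, the mean of $|S\cap Y|$ is at most $ka_0/m\le b/2$. So $|S\cap Y|\le b$ except with probability $e^{-b/6}$, and then the two values agree by Lemma~\ref{lem:bridge}(b).

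If $|S\setminus X|>k$, fix a set $S'\subseteq S\setminus X$ of size $k$. By the previous case, both functions equal $k$ on $S'$, except with probability $e^{-b/6}$. They then both equal $k$ on $S$.
\end{proof}

A \emph{statistic} is a randomized procedure that is given a set $A\subseteq N$, makes at most $Q$ value queries to a valuation $v$ on $N$, and outputs a number. Let $\varphi(v,A)$ be its expected output. Let $\varphi_t$ be the average of $\varphi(v_{t,A},A)$ over all sets $A$ of size $a_t$, and let $\delta=e^{-b/50}$.

\begin{lemma}\label{lem:chain}
Let $\kappa\ge1$. Suppose that a statistic has outputs in $[0,M]$ on the valuations above, and that $\varphi(w,X)\le\kappa\,\varphi(w,A)$ for every bridge $w=w_{t,A,X}$. Then
\[
\varphi_T\le\kappa^T(\varphi_0+2T\delta M).
\]
\end{lemma}
\begin{proof}
Draw $(A,X)$ as in Lemma~\ref{lem:hide} and let $w=w_{t,A,X}$. Condition on $A$ and on the coins of the statistic. This fixes the queries it makes on input $(v_{t,A},A)$. Except with probability $Qe^{-b/25}\le\delta$, the bridge answers all of them in the same way. In that case the run on $(w,A)$ is identical. Hence $\E\,\varphi(w,A)\le\varphi_t+\delta M$.

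Conditioning on $X$ instead gives $\varphi_{t+1}\le\E\,\varphi(w,X)+\delta M$. With the hypothesis, these two bounds give $\varphi_{t+1}\le\kappa(\varphi_t+2\delta M)$. The lemma follows by induction.
\end{proof}

\subsection{Monotone Oracles}\label{sec:oracle}

Consider the setting of \cite{JT21}, with $m$ single-item sellers and a monotone submodular valuation. An \emph{$r$-approximation oracle} is a randomized algorithm that is given the costs, the budget and value queries to $v$. It outputs a number in $[0,v(N)]$ whose expectation lies in $[\opt/r,\opt]$. It need not find a set. We call the oracle \emph{$\kappa$-monotone} if raising any set of costs never multiplies its expected output by more than $\kappa$. It is \emph{monotone} if this holds with $\kappa=1$. The exact optimum is monotone.

\begin{theorem}\label{thm:oracle}
Let $m$ be sufficiently large, and consider an $r$-approximation oracle that makes at most $Q$ value queries. If it is monotone, then $r\ge m^{1/20}$. If it is $\kappa$-monotone for a constant $\kappa\in[1,\sqrt{9/8})$, then $r\ge m^{\Omega(1)}$. Both bounds hold even if the oracle is only required to work when $\theta\le m^{-1/100}$.
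\end{theorem}
\begin{proof}
Given $A$, run the oracle with budget $k$, cost $1$ on $A$, and cost $k+1$ elsewhere. This is a statistic with outputs in $[0,k]$. In every instance that we use, single items have value at most $1$, and some $b$ items of cost $1$ have value $b$. So $\theta\le1/b$.

Passing from $A$ to $X$ only raises costs, so Lemma~\ref{lem:chain} applies. By \eqref{eq:ends}, the optimum is $k$ at level $T$ and at most $3k/\Gamma$ at level $0$. For large $m$ this gives
\[
\frac kr\le\varphi_T\le\kappa^T\Bigl(\frac{3k}\Gamma+2T\delta k\Bigr)\le\frac{4\kappa^Tk}{\Gamma}.
\]
Thus $r\ge(C/\kappa)^T/4$. For $\kappa=1$ this is $\Gamma/4\ge m^{1/20}$.
\end{proof}

The value of a feasible set returned by an algorithm is itself an oracle. This gives the following corollary, which applies in particular to the polynomial time mechanisms of \cite{JT21}.

\begin{corollary}
Consider any algorithm for budgeted monotone submodular maximization that always returns a feasible set, has a constant ratio, and makes polynomially many value queries. There is an instance on which making some items unaffordable raises its expected value by more than $6\%$.
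\end{corollary}

\subsection{Mechanisms for Multi-Item Sellers}\label{sec:sep}

A seller with many cheap items can always claim to have fewer. In a truthful mechanism, his utility is therefore monotone in his set of cheap items. We apply Lemma~\ref{lem:chain} to this utility. It shows that a seller at level $0$, who is of little use to the buyer, must earn about as much as a seller at level $T$.

\begin{theorem}\label{thm:sep}
Let $m$ be sufficiently large and $n\ge m$. Consider markets with $n$ sellers of $m$ items each, a monotone submodular valuation, and additive costs with item costs in $[1,m]$. Suppose a weakly admissible mechanism computes its allocation with at most $Q$ value queries. Then its ratio is at least $m^{1/30}$ on some instance with $\theta\le n^{-9/10}$.
\end{theorem}
\begin{proof}
Identify each $G_i$ with $N$. We use valuations of the form $v(S)=\sum_iv^i(S\cap G_i)$. For $A\subseteq N$ and $z\in[1,k]$, a seller of \emph{type} $(A,z)$ has cost $z$ for each item in $A$ and cost $k$ for each other item. Let
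\[
p=\Gamma^{-2/3},\qquad B=pnk .
\]
For large $m$ we have $p\le1/2$ and $pk\ge1$, so $B\ge n$. Draw the sellers independently as follows.
\begin{itemize}
\item With probability $p$, seller $i$ is \emph{strong}. Then $v^i=v_{T,A}$ and his type is $(A,2)$, for a uniformly random $A$ of size $a_T$.
\item Otherwise he is \emph{weak}. Then $v^i=v_{0,A}$ and his type is $(A,1)$, for a uniformly random $A$ of size $a_0$.
\end{itemize}
Let $q_i$ be the expected number of items bought from the set $A$ of seller $i$, given that he is strong. We first show that $\sum_iq_i\le3B$.

Fix $i$, and draw the other sellers as above. Take any monotone submodular $v^i$ and any $A$. Let $U(A,z)$ be the expected utility of a truthful seller $i$ of type $(A,z)$, and let $q(A,z)$ be the expected number of items he sells from $A$. Truthfulness gives
\[
U(A,z')\ge U(A,z)-(z'-z)\,q(A,z)\qquad\text{for all }z,z'\in[1,k].
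\]
So $U(A,\cdot)$ is convex, $q(A,\cdot)$ is nonincreasing, and
\[
\varphi(v^i,A):=\int_1^kq(A,z)\,dz=U(A,1)-U(A,k).
\]

The function $\varphi$ is the mean of a statistic with outputs in $[0,m^2]$. The statistic draws the other sellers and a uniform $z\in[1,k]$, runs the allocation rule, and outputs $k-1$ times the number of items bought from $A$. Each query to $v$ needs one query to $v^i$.

Next let $X\subseteq A$. The types $(A,k)$ and $(X,k)$ are the same cost function, so $U(A,k)=U(X,k)$. A seller of type $(A,1)$ can report $(X,1)$, and his true costs are no higher than the reported ones. So $U(A,1)\ge U(X,1)$. It follows that $\varphi(v^i,X)\le\varphi(v^i,A)$. Lemma~\ref{lem:chain} now gives $\varphi_T\le\varphi_0+2T\delta m^2\le\varphi_0+1$.

Since $q(A,\cdot)$ is nonincreasing, its integral over $[1,2]$ is at least $q(A,2)$. Hence $q_i\le\varphi_T$. Individual rationality gives $U(A,k)\ge0$, so $\varphi_0$ is at most the expected utility of $i$ given that he is weak. Expected utilities are nonnegative on every instance and sum to at most $B$. Summing over $i$, we get
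\[
\sum_iq_i\le\frac B{1-p}+n\le3B .
\]

We now bound the expected value of the mechanism. The expected cost of what it buys is at most its expected payment, and hence at most $B$. There are three contributions.
\begin{itemize}
\item Items outside the sets $A$ cost $k$ and add at most $1$ each. They contribute at most $B/k\le pB$.
\item Items in the sets $A$ of strong sellers contribute at most $p\sum_iq_i\le3pB$.
\item Suppose weak seller $i$ sells $s_i$ items from his set $A$, and put $s_i=0$ for strong sellers. Then $\E\sum_is_i\le B$. By \eqref{eq:ends} and the Cauchy--Schwarz inequality, these items contribute at most
\[
\frac3\Gamma\,\E\sum_i\sqrt{ks_i}\le\frac3\Gamma\sqrt{knB}=\frac{3B}{\Gamma\sqrt p}=3pB .
\]
\end{itemize}
The expected value is thus at most $7pB$.

On the other hand, $pn\to\infty$. So with probability $1-o(1)$ there are at least $pn/2$ strong sellers. Together they offer at least $B/2$ items of cost $2$, each of which adds value $1$. In that event $\opt\ge\lfloor B/2\rfloor$. Since $\mu\le k$, we also have $\theta\le3/(pn)\le n^{-9/10}$. If the mechanism had ratio $r$ on all these instances, we would get $7pB\ge B/(3r)$. By \eqref{eq:par}, this forces $r\ge\Gamma^{2/3}/21>m^{1/30}$ for large $m$.
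\end{proof}

On these markets, the algorithm of Sviridenko \cite{Svi04} achieves $e/(e-1)$ with polynomially many value queries. Theorem~\ref{thm:upper} achieves the same ratio in the limit with an admissible mechanism. The polynomial loss appears only when both requirements are imposed.

\section{Application to Crowdsourcing with Task-Dependent Costs}\label{sec:app}

Consider a bipartite graph between workers and tasks. Each edge $e$ has a public value $v_e\ge0$ and a cost $c_e\in[0,\infty]$ that only its worker knows. An infinite cost means that the worker cannot do the task, so skills are private too. The buyer must choose a matching, and may pay only matched workers. Let $\mu=\max_ev_e$, and let $\opt$ be the largest value of a matching of cost at most $B$.

We run the mechanism of Section~\ref{sec:upper} on fractional matchings, where exact optimization is easy. We then round in a way that scales every worker's expected utility by the same constant.

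\paragraph{\textbf{The Fractional Market}}
Let the outcomes be the fractional matchings $x$, with $x_i$ the restriction of $x$ to the edges of worker $i$. Values and costs are linear. Then \eqref{eq:reg} holds, and the fractional optimum is at least $\opt$. Every optimization problem in \textsc{Rate-OM}$(K)$ is now a linear program, after deleting the edges of infinite cost.

Choose $V$ and $R$ as in \textsc{Rate-OM}$(K)$, and stop if $V<Z\mu$. Instead of drawing $j$, let $y$ be the average of $x^1,\dots,x^K$, with the edges of workers who do not pass set to $0$. Write $y(i)$ for the sum of $y_e$ over the edges of worker $i$. For each edge $e$ of worker $i$ with $y_e>0$, define the wage
\[
\pi_e=c_e+u_i/y(i).
\]

\begin{lemma}\label{lem:wage}
Every worker $i$ who passes has $\sum_{e\ni i}\pi_ey_e=c_i(y_i)+u_i$. Moreover $\sum_e\pi_ey_e\le B$, and $c_e\le\pi_e\le B/(3K^2)$ whenever $y_e>0$.
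\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vcg}(a), a passing worker has $0\le u_i\le R\mu\,y(i)$. In particular $u_i=0$ if $y(i)=0$. This gives the identity, and Lemma~\ref{lem:budget} then gives $\sum_e\pi_ey_e\le B$.

If $x^j_e>0$, then $c_e\le s_jv_e\le R\mu$, since otherwise deleting $e$ would improve $x^j$. So $\pi_e\le2R\mu$. By \eqref{eq:R} and $V\ge420K^2\mu$, this is at most $B/(3K^2)$.
\end{proof}

\paragraph{\textbf{Rounding to a Matching}}
Let $\mathcal P$ be the polytope of fractional matchings $x$ on the support of $y$ that satisfy $\pi\cdot x\le B$. It contains $y$. We use the following result.

\begin{theorem}[\cite{CV02,LS11}]\label{thm:cv}
Let $\mathcal P\subseteq[0,1]^d$ be a downward closed rational polytope, and let $\beta\in(0,1]$ be rational. Suppose a polynomial time algorithm finds, for every $w\ge0$, an integer point $z\in\mathcal P$ with $w\cdot z\ge\beta\max_{x\in\mathcal P}w\cdot x$. Then, for every rational $y\in\mathcal P$, one can write $\beta y$ as a convex combination of integer points of $\mathcal P$ in polynomial time.
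\end{theorem}

\begin{lemma}\label{lem:gap}
Our polytope $\mathcal P$ has such an algorithm with $\beta=1-2/K$.
\end{lemma}
\begin{proof}
Let $\pi^*=B/(3K^2)$, and find a vertex $x$ of $\mathcal P$ that maximizes $w\cdot x$. The polytope $\mathcal P$ is the bipartite matching polytope cut by one halfspace. So $x$ lies on a face of the matching polytope of dimension at most one. We can therefore compute matchings $M_1,M_2$ and $\xi\in[0,1]$ with $x=\xi M_1+(1-\xi)M_2$.

The union $M_1\cup M_2$ consists of disjoint paths and cycles. Number the edges of each consecutively, and delete the residue class modulo $K$ that contributes least to $w\cdot x$. This loses at most a $1/K$ fraction of $w\cdot x$. What remains is a set of vertex-disjoint pieces, each with at most $2K$ edges.

Give each piece its own coefficient in $[0,1]$ in place of $\xi$, and maximize the weight subject to a total wage of at most $B$. Setting all coefficients to $\xi$ is feasible. A basic optimal solution has at most one fractional coefficient, and we round it toward the side of larger weight. We obtain a matching of weight at least $(1-1/K)\,w\cdot x$ and total wage at most $B+2K\pi^*$.

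If the total wage exceeds $B$, delete edges of positive wage in increasing order of $w_e/\pi_e$ until it does not. The remaining wage exceeds $B-\pi^*$. So the fraction of the weight that remains is at least
\[
\frac{B-\pi^*}{B+2K\pi^*}\ge1-\frac{(2K+1)\pi^*}{B}\ge1-\frac1K .\qedhere
\]
\end{proof}

The mechanism \textsc{Matching-OM}$(K)$ applies Theorem~\ref{thm:cv} to $y$ and draws a matching from the resulting convex combination. A worker who is matched along $e$ is paid $\pi_e$, and the others are paid nothing. We assume that we can sample exactly from a given rational distribution. With fair coins this takes polynomial time in expectation.

\begin{theorem}\label{thm:matching}
\textsc{Matching-OM}$(K)$ is admissible, pays only matched workers, and runs in time polynomial in $K$ and the input size. Its expected value is at least
\[
\Bigl(1-\frac1e-\frac8K\Bigr)\opt-421K^2\mu .
\]
\end{theorem}
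\begin{proof}
Every matching that can be drawn lies in $\mathcal P$, so its wages sum to at most $B$. Each wage covers the reported cost, by Lemma~\ref{lem:wage}.

Fix $\omega$ and $\zeta$. Edge $e$ is used with probability exactly $\beta y_e$. By Lemma~\ref{lem:wage}, for every profile of reports, each worker's expected payment is $\beta$ times his expected payment under \textsc{Rate-OM}$(K)$ in the fractional market. By linearity, the same holds for his expected true cost and for the buyer's expected value. Since $\beta=1-2/K$ does not depend on the reports, truthfulness follows from Lemma~\ref{lem:adm}. The value bound follows from Lemma~\ref{lem:value}.
\end{proof}

The markets of Theorem~\ref{thm:agn} are the special case in which each worker has one task of his own. This gives our last result.

\begin{corollary}
For crowdsourcing markets with public edge values, private edge costs and a strict matching constraint, the optimal large market ratio of admissible mechanisms is $e/(e-1)$. It can be approached in polynomial time.
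\end{corollary}

\appendix
\section{Deferred Proof of Theorem~\ref{thm:agn}}\label{app}

The theorem is due to Anari, Goel and Nikzad \cite{AGN14}. The argument below uses individual rationality and the budget only in expectation, and it allows payments to sellers who supply nothing.

\begin{proof}
Let $a=1-1/e$. Draw the costs of $n$ single-item sellers independently, with
\[
\Pr[c_i\le z]=\frac1{e(1-z)}\qquad\text{for }z\in[0,a].
\]
The mean cost is $1-2/e$.

Fix the costs of the sellers other than $i$, and let $q(z)$ be the probability that $i$ sells when his cost is $z$. By truthfulness, $q$ is nonincreasing. By truthfulness and individual rationality at cost $a$, his expected payment is at least $z\,q(z)+\int_z^aq(t)\,dt$. For almost every draw of $z$, this allocation and this payment are those of a random take-it-or-leave-it offer $t\in[0,a]$, where no offer is made with probability $1-q(0)$. Each offer $t$ gives the buyer an expected value minus payment of $(1-t)\Pr[c_i\le t]=1/e$. Summing over the sellers, the expected value of the mechanism is at most $B+n/e$.

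Take $B=(1-2/e+\varepsilon)n$. As $n\to\infty$, with probability $1-o(1)$ all items together are affordable, so that $\opt=n$ and $\theta=1/n$. The expected value of the mechanism is at most $(1-1/e+\varepsilon)n$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
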